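\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bbH}{\mathbb H}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\bK}{\mathbf K}
\newcommand{\bk}{\mathbf k}
\newcommand{\sk}{\mathsf k}
\newcommand{\Kinf}{\mathscr K_\infty}
\newcommand{\KL}{\mathscr{K\!L}}
\newcommand{\dA}[1]{|#1|_{\calA}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\linspan}{\operatorname{span}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}

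\title[Data-driven stabilization of analytic systems]{Asymptotic controllability implies data-driven stabilization of analytic systems: Kernel EDMD, closed-loop sampling, and a smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known guarantees of asymptotic stability for controllers based on kernel extended dynamic mode decomposition (kEDMD) use conditions that force exponential decay. We show that no such condition is needed for real-analytic discrete-time systems with noise-free state measurements. A kEDMD controller that stores one closed-loop sample whenever a prediction fails locally asymptotically stabilizes every asymptotically controllable analytic system, given an analytic kernel whose native space contains the system, a bound on its norm, and a bound on the open-loop overshoot. No excitation, offline data, or decay rate is required, and the stability estimate covers the whole learning transient. The proof rests on the Noetherian property of analytic sets, and the result is false for $C^\infty$ systems. For Wendland kernels of smoothness degree $k$, we locate the threshold. If the state can be contracted in a bounded number of steps with overshoot $O(\|x\|^{1/r})$, the controller works for $r<k+1/2$, while for $r>k+1/2$ there is a bounded family of such systems that no single controller stabilizes.
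\end{abstract}
\maketitle

\section{Introduction}

Controllers for nonlinear systems are increasingly designed from data, and Koopman theory has become a standard framework for proving that they work on the real system, see the survey~\cite{Overview}. Kernel extended dynamic mode decomposition (kEDMD) is well suited to this purpose because it comes with pointwise error bounds~\cite{Koehne}. Bold, Philipp, Schaller, and Worthmann~\cite{BPSW} refined these to bounds proportional to the distance from the data and extended them to control systems. For sufficiently dense data, they deduced that a feedback stabilizing the surrogate practically stabilizes the original system. To obtain asymptotic stability, they imposed a compatibility condition on the modulus of continuity $\omega_V$ and the decrease rate $\alpha_V$ of the Lyapunov function $V$, namely
\begin{equation}\label{eq:compat}
\limsup_{s\searrow0}\ \omega_V(s)/\alpha_V(s)<\infty,
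\end{equation}
or alternatively that $V$ and its decrease rate are the same power of the norm.

Either condition makes $V$ decay geometrically near the equilibrium. This excludes polynomial decay, as in $x^+=x-x^3$. For comparison functions of power type, it also excludes an overshoot that is not linear in the initial state, as occurs for nonholonomic vehicles. Later results on predictive control assume cost controllability with quadratic costs~\cite{Schimperna} and thus have the same limitation. If a model is available, in contrast, asymptotic controllability alone suffices for feedback stabilization~\cite{CLSS,KT}. We ask whether it still suffices when the model has to be learned.

Adaptive control provides positive answers for structured classes. These include linear systems~\cite{Martensson,FuBarmish}, nonparametric uncertainty that is matched~\cite{Boffi}, and feedback-linearizable systems~\cite{Umlauft}. Closest to our work is the regulation-triggered scheme of Karafyllis and Krstic~\cite{KK}, which yields $\KL$ estimates for finitely many linearly entering parameters that can be identified in finite time. For general model classes, there are mistake bounds under a fixed robustness margin~\cite{Ho}, regret bounds~\cite{Kakade}, and convergence results~\cite{Zuliani}. Limits on global stabilization under Lipschitz uncertainty were found in~\cite{XieGuo}. We know of no $\KL$ estimate for a general nonparametric class under asymptotic controllability alone. The obstacle is Lyapunov stability. Each wrong prediction may push the state outward, and in an infinite-dimensional class the number of wrong predictions grows without bound as the required accuracy increases. Trajectories starting arbitrarily close to the equilibrium might therefore climb to a fixed distance.

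We make three contributions, all for discrete-time systems with exact state measurements and a known target. First, we prove that such climbing is impossible for analytic kernels (Theorem~\ref{thm:escape}). Consequently, condition~\eqref{eq:compat} can be dropped if the system lies in the native space and a sample is added whenever the Lyapunov decrease fails (Theorem~\ref{thm:lyap}). Second, we give a kEDMD controller that locally asymptotically stabilizes every asymptotically controllable system in a given ball of such a native space, using only a bound on the open-loop overshoot (Theorem~\ref{thm:main}). Offline data serve only to enlarge the domain of attraction. It follows that a bounded family of analytic systems can be locally stabilized by one controller, with a common $\KL$ bound, if and only if it is uniformly locally asymptotically controllable. Moreover, a single controller that knows only the dimensions locally stabilizes all locally null-controllable analytic systems. Third, we determine how much smoothness is needed. For Wendland kernels of smoothness degree $k$ and systems that can be contracted in a bounded number of steps with overshoot $O(\|x\|^{1/r})$, the scheme works if $r<k+1/2$ (Theorem~\ref{thm:finite}). For $r>k+1/2$, and also for $C^\infty$ systems with general overshoot, there are families on which every controller fails (Theorem~\ref{thm:lower}).

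Several ingredients are borrowed. Updates triggered by the regulation error appear in~\cite{KK}, and event-triggered kernel models in~\cite{Umlauft}. Planning with the model error as an auxiliary input is taken from~\cite{Curi}. Our informative sequences are a scale-dependent version of the sequences defining the eluder dimension~\cite{Russo}. Finiteness properties of analytic sets have been used for parameter identification, see, e.g.,~\cite{Sontag}.

Section~\ref{sec:kedmd} introduces the surrogate and proves the key result on closed-loop data. Section~\ref{sec:lyap} treats the inheritance of stability, and Section~\ref{sec:control} the controller design. Section~\ref{sec:limits} contains the impossibility result, and Section~\ref{sec:concl} concludes.

\smallskip\noindent
{\bf Notation.} The Euclidean norm is $\|\cdot\|$, and $\calB_\veps$ is the closed ball of radius $\veps$ about the origin. We write $[i:j]=\mathbb Z\cap[i,j]$. The classes $\Kinf$ and $\KL$ of comparison functions have their usual meaning. Positive constants $c,C$ may change from line to line.

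\section{Kernel EDMD with closed-loop data}\label{sec:kedmd}

Let $\Omega\subset\R^{n+m}$ be a compact box. We consider the control system
\begin{equation}\label{eq:sys}\tag{CS}
x^+=f(z),\qquad z=(x,u)\in\Omega,
\end{equation}
with an unknown map $f:\Omega\to\R^n$. The target is a known nonempty compact set $\calA\subset\operatorname{int}\Omega$ of state-control pairs. We denote its projection to the state space by $\calA_x$ and assume $f(\calA)\subset\calA_x$. The main case is the controlled equilibrium $\calA=\{0\}$, but periodic orbits are also covered. We put $\dA z=\dist(z,\calA)$ and $\dA x=\dist(x,\calA_x)$, so that $\dA x\le\dA z$.

A \emph{controller} first evaluates $f$ at finitely many points, which it may choose adaptively (the \emph{offline data}, possibly none). It then selects $u(t)$ as a function of these data and of $x(0),\dots,x(t)$. Our goal is that the closed loop remains in $\Omega$ and satisfies
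\begin{equation}\label{eq:KL}
\dA{z(t)}\le\beta(\dA{x(0)},t)\qquad\forall\,t\in\N_0
\end{equation}
with some $\beta\in\KL$. We speak of \emph{local asymptotic stabilization} if this holds for all $x(0)$ near $\calA_x$.

\subsection{Surrogate dynamics and kernels}

Let $\sk$ be a symmetric positive semi-definite kernel on $\Omega$ with native space (RKHS) $\bbH$ and features $\phi_z=\sk(z,\cdot)$. Our standing assumptions are
\begin{equation}\label{eq:standing}
\|\phi_z-\phi_{z'}\|_\bbH\le\Lambda\|z-z'\|\qquad\text{and}\qquad \sum\nolimits_{i=1}^n\|f_i\|_\bbH^2\le B^2
\end{equation}
with $\Lambda,B>0$. The first holds whenever $\bbH$ embeds continuously into $C^1(\Omega)$, as in all examples below. Then $f$ is $B\Lambda$-Lipschitz. In particular, $\dA{f(z)}\le L\dA z$ with $L:=\max\{2,3B\Lambda\}$.

For a finite set $\calZ\subset\Omega$, let $P_\calZ$ be the orthogonal projection onto $V_\calZ=\linspan\{\phi_z:z\in\calZ\}$. Kernel EDMD replaces the Koopman operator $\mathcal K\psi=\psi\circ f$ by $P_\calZ\mathcal K$. As in the stability results of~\cite{BPSW}, we apply it to the coordinate observables. This gives the surrogate
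\[
\wh f_\calZ(z)=(P_\calZ f)(z)=f_\calZ^\top\bK_\calZ^\dagger\bk_\calZ(z),
\]
where $f_\calZ$ collects the measured successor states, $\bK_\calZ$ is the kernel matrix, and $\bk_\calZ(z)=(\sk(z',z))_{z'\in\calZ}$. The \emph{power function}
\[
p_\calZ(z)=\dist(\phi_z,V_\calZ)=\big(\sk(z,z)-\bk_\calZ(z)^\top\bK_\calZ^\dagger\bk_\calZ(z)\big)^{1/2}
\]
is $\Lambda$-Lipschitz, vanishes on $\calZ$, and does not increase when $\calZ$ is enlarged. With the fill distance $h_\calZ=\sup_{z\in\Omega}\dist(z,\calZ)$, the reproducing property gives
\begin{equation}\label{eq:error}
\|f(z)-\wh f_\calZ(z)\|\le Bp_\calZ(z),\qquad p_\calZ(z)\le\Lambda h_\calZ .
\end{equation}
We also use the Gram determinant identity
\begin{equation}\label{eq:det}
\det\bK_{\calZ\cup\{z\}}=p_\calZ(z)^2\det\bK_\calZ,\qquad z\notin\calZ.
\end{equation}

\begin{definition}
The kernel is \emph{analytic} if all functions in $\bbH$ extend holomorphically to one open set $W\subset\mathbb C^{n+m}$ containing $\Omega$. It has \emph{order} $\nu$ if there is a finite-dimensional subspace $\Pi\subset\bbH$ with $\dist(\phi_z,\Pi)\le C\|z\|^\nu$ for all $z\in\Omega$.
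\end{definition}

\begin{example}[Analytic kernels]\label{ex:analytic}
Gaussian kernels are analytic. The following family covers all analytic systems. Transform $\Omega$ affinely to $[-1,1]^{n+m}$, let $T_{\mathbf j}$ be the tensor-product Chebyshev polynomials, and set
\[
\sk_R(z,z')=\sum\nolimits_{\mathbf j\in\N_0^{n+m}}R^{-2|\mathbf j|}\,T_{\mathbf j}(z)T_{\mathbf j}(z'),\qquad R>1.
\]
The native space consists of the series $g=\sum c_{\mathbf j}T_{\mathbf j}$ with $\|g\|_\bbH^2=\sum R^{2|\mathbf j|}c_{\mathbf j}^2<\infty$. These converge on the open Bernstein polyellipse $E_R$, so $\sk_R$ is analytic. Conversely, if $g$ is real on $\Omega$ and holomorphic with $|g|\le M$ on $E_{R'}$, $R'>R$, then $|c_{\mathbf j}|\le2^{n+m}M(R')^{-|\mathbf j|}$ by \cite[Theorem~8.1]{Trefethen} applied in each variable. Hence $\|g\|_\bbH\le CM$. Since $E_R$ shrinks to $\Omega$ as $R\searrow1$, every family that is holomorphic and uniformly bounded on a complex neighborhood of $\Omega$ is bounded in one of these spaces.
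\end{example}

\begin{example}[Wendland kernels]\label{ex:wend}
The Wendland kernel $\sk_{d,k}$ of smoothness degree $k\ge1$ on a box in $\R^d$ has the native space $H^{k+(d+1)/2}$, see~\cite{Wendland,Koehne}. This space embeds into $C^{k,1/2}$. Let $0\in\Omega$ and $d=n+m$, and let $\Pi$ be spanned by the Riesz representers of the derivatives of order at most $k$ at the origin. Taylor's theorem shows that the kernel has order $\nu=k+1/2$. The same argument applies to the \emph{control-affine Wendland kernel} $\sk_{n,k}(x,x')(1+u^\top u')$, cf.~\cite{Bevanda} for such product kernels. It describes the systems $f(x,u)=g_0(x)+G(x)u$ whose entries lie in $H^{k+(n+1)/2}$, which is the class studied in~\cite{BPSW}.
\end{example}

\subsection{Informative sequences}

Our controllers store a point only if the surrogate was inaccurate there. The accuracy required depends on the current distance $s$ to the target and is described by a nondecreasing \emph{margin} $\mu:(0,\infty)\to(0,\infty)$.

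\begin{definition}\label{def:inf}
A sequence $(z_j,s_j)_{j\ge1}$ in $\Omega\times(0,\infty)$, finite or infinite, is \emph{$\mu$-informative} if
\[
\dA{z_j}\le s_j\qquad\text{and}\qquad p_{\{z_1,\dots,z_{j-1}\}}(z_j)\ge\mu(s_j)\qquad\text{for all }j.
\]
We call $s_j$ the \emph{scale} of $z_j$. The margin $\mu$ is \emph{admissible} in each of the following cases:
\begin{itemize}
\item[(a)] the kernel is analytic (and $\mu$ is arbitrary);
\item[(b)] $\calA=\{0\}$, the kernel has order $\nu$, and $\mu(s)\ge\theta s^r$ for small $s$, where $\theta>0$ and $0<r<\nu$.
\end{itemize}
\end{definition}

Subsequences of informative sequences are informative. The next theorem is the core of this work. It states that an informative sequence cannot climb from arbitrarily small scales to a fixed one.

\begin{theorem}[No escape]\label{thm:escape}
Let $\mu$ be admissible and $\Gamma\in\Kinf$. For every $\veps>0$, there is $\delta>0$ such that each $\mu$-informative sequence with
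\[
s_1\le\delta\qquad\text{and}\qquad s_{j+1}\le\Gamma(s_j)\quad\text{for all }j
\]
satisfies $s_j\le\veps$ for all $j$. If, in case {\rm(b)}, $\Gamma(s)\le s^c$ for small $s$ and some $c>0$, then one may take $\delta=\veps^K$ for all small $\veps$, with a fixed exponent $K$.
\end{theorem}

We need the strong Noetherian property: an increasing sequence of coherent subsheaves of a coherent analytic sheaf is stationary on every compact set \cite[Chapter~II, \S3]{Demailly}. Applied to the ideal sheaves generated by $g_0,\dots,g_i$, it yields the following classical fact.

\begin{lemma}\label{lem:noether}
Let $g_0,g_1,\dots$ be holomorphic on an open set $W\subset\mathbb C^{n+m}$ containing the compact set $\Omega$. Then the decreasing sequence of sets $X_i=\{z\in\Omega:g_0(z)=\dots=g_i(z)=0\}$ is eventually constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Choose positive numbers $\veps=\veps_0>\veps_1>\cdots$ with $\Gamma(\veps_{i+1})\le\veps_i$. We show that $\delta=\veps_{I+1}$ works for some $I$. Suppose that it fails for a given $I$, and take a sequence violating the claim. For $i\in[0:I]$, let $j_i$ be the first index with $s_{j_i}>\veps_{i+1}$. Then $j_i\ge2$ and $s_{j_i-1}\le\veps_{i+1}$. Therefore
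\begin{equation}\label{eq:ladder}
\veps_{i+1}<s_{j_i}\le\veps_i\qquad\text{and}\qquad j_I<j_{I-1}<\dots<j_0.
\end{equation}

\emph{Case {\rm(a)}.} Assume that every $I$ fails, and write $y_i^I=z_{j_i}$. By \eqref{eq:ladder},
\begin{equation}\label{eq:chain}
\Big\|\phi_{y_i^I}-\sum_{l=i+1}^{I}c_l\,\phi_{y_l^I}\Big\|_\bbH\ge\mu(\veps_{i+1})
\end{equation}
for all real coefficients $c_l$. Since $\Omega$ is compact, a diagonal argument gives a subsequence of $I\to\infty$ along which $y_i^I\to y_i\in\Omega$ for every $i$. Fix $i$ and finitely many nonzero coefficients, and pass to the limit in \eqref{eq:chain}. It follows that $\phi_{y_i}$ has distance at least $\mu(\veps_{i+1})>0$ from the closed span of $\{\phi_{y_l}:l>i\}$. Let $g_i\in\bbH$ be the component of $\phi_{y_i}$ orthogonal to this span. By the reproducing property,
\[
g_i(y_i)=\|g_i\|_\bbH^2>0\qquad\text{and}\qquad g_i(y_l)=0\quad\text{for all }l>i.
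\]
All $g_i$ are holomorphic on $W$, and $y_{i+1}\in X_i\setminus X_{i+1}$ for every $i$. This contradicts Lemma~\ref{lem:noether}.

\emph{Case {\rm(b)}.} Let $D=\dim\Pi$, let $Q$ be the orthogonal projection onto $\Pi^\perp$, and fix $C$ with
\begin{equation}\label{eq:taylor}
\|\phi_z\|_\bbH\le C\qquad\text{and}\qquad\|Q\phi_z\|_\bbH\le C\|z\|^\nu .
\end{equation}
Put $\lambda=(\nu-r)/2$ and $q=\nu/\lambda>1$. We may assume that $\veps<1$ is so small that $\mu(s)\ge\theta s^r$ on $(0,\veps]$, $C(D+1)\veps^\lambda\le\theta$, and $(D+1)\veps^{2\lambda}<1$. We also arrange $\veps_{i+1}\le\veps_i^q$.

Suppose that $I=2D$ fails. Denote the elements with indices $j_{2D},j_{2D-2},\dots,j_0$ by $(y_l,\sigma_l)$, $l\in[0:D]$, in this order. By \eqref{eq:ladder}, we have $\|y_l\|\le\sigma_l\le\veps$ and $\sigma_{i}\le\sigma_l^q$ for $i<l$. The Gram--Schmidt process yields orthonormal vectors $e_0,\dots,e_D$ with
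\[
\phi_{y_l}=\pi_le_l+\sum\nolimits_{i<l}c_{li}e_i,\qquad\pi_l\ge\theta\sigma_l^r,\quad|c_{li}|\le C.
\]
We claim that $\|Qe_l\|_\bbH\le\sigma_l^\lambda$. If this holds for all $i<l$, then $\|Qe_i\|_\bbH\le\sigma_l^{q\lambda}=\sigma_l^\nu$ for these $i$, and hence
\[
\|Qe_l\|_\bbH\le\frac{C(D+1)\sigma_l^\nu}{\theta\sigma_l^r}=\frac{C(D+1)}{\theta}\,\sigma_l^{2\lambda}\le\sigma_l^\lambda .
\]
The claim follows by induction. Since $\operatorname{id}-Q$ is an orthogonal projection of rank $D$, we arrive at the contradiction
\[
D+1=\sum_{l=0}^D\big(\|e_l-Qe_l\|_\bbH^2+\|Qe_l\|_\bbH^2\big)\le D+(D+1)\veps^{2\lambda}<D+1.
\]
Thus $\delta=\veps_{2D+1}$ works. For the last assertion, take $\veps_{i+1}=\veps_i^{\max\{q,1/c\}}$.
\end{proof}

For convergence, we also have to count the elements above a given scale.

\begin{lemma}\label{lem:count}
{\rm(i)} For every $\veps>0$, there is $J(\veps)\in\N$ such that each $\mu$-informative sequence has at most $J(\veps)$ elements of scale at least $\veps$.

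{\rm(ii)} In case {\rm(b)}, there are $q>1$, $s_*\in(0,1)$, and $J_*\in\N$ such that, for $s\le s_*$, each $\mu$-informative sequence has fewer than $J_*$ elements with scale in $[s^q,s]$.
\end{lemma}

\begin{proof}
(i) The corresponding points of the bounded set $\Omega$ have mutual distances of at least $\mu(\veps)/\Lambda$.

(ii) Choose $q>1$ with $qr<\nu$, and $J_*$ with $\nu(J_*-D)>qrJ_*$. Let $\bK$ be the kernel matrix of $J_*$ such points. For small $s$, identity \eqref{eq:det} gives $\det\bK\ge(\theta s^{qr})^{2J_*}$. By \eqref{eq:taylor}, $\bK$ has trace at most $J_*C^2$. It is also the sum of a matrix of rank at most $D$ and a positive semi-definite matrix of trace at most $J_*C^2s^{2\nu}$. So all but $D$ of its eigenvalues are at most $J_*C^2s^{2\nu}$, and $\det\bK\le(J_*C^2)^{J_*}s^{2\nu(J_*-D)}$. The two bounds are incompatible for small $s$.
\end{proof}

\section{Data-driven surrogates: Stability without compatibility}\label{sec:lyap}

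We first return to the situation of~\cite{BPSW}, where a feedback and a Lyapunov function are designed for the surrogate with comparison functions that do not depend on the data. Fix $\omega,\alpha\in\Kinf$.

\begin{definition}
A \emph{Lyapunov pair} for the data set $\calZ$ consists of a function $V:\R^n\to[0,\infty)$, which vanishes on $\calA_x$ and has modulus of continuity $\omega$, and a feedback $\kappa$ with the following property. Whenever $V(x)<1$, the point $z=(x,\kappa(x))$ lies in $\Omega$, satisfies $\alpha(\dA z)\le V(x)$, and
\begin{equation}\label{eq:pair}
V(\wh f_\calZ(z))\le V(x)-\alpha(\dA z)+\omega(Bp_\calZ(z)).
\end{equation}
A \emph{Lyapunov pair for $f$} is defined in the same way, with $V(f(z))\le V(x)-\alpha(\dA z)$ in place of \eqref{eq:pair}.
\end{definition}

The usual decrease condition for the surrogate is \eqref{eq:pair} without the last term, so it is covered. This term ensures that the design problem is solvable: by \eqref{eq:error}, a Lyapunov pair for $f$ is one for every data set.

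Suppose that some rule selects a Lyapunov pair for each data set containing the offline data $\calZ_0$. We apply the current feedback $u=\kappa(x)$. Whenever the measured successor satisfies
\begin{equation}\label{eq:trigger}
V(x^+)>V(x)-\tfrac12\alpha(\dA z),
\end{equation}
we add $z$ to the data and switch to the pair selected for the new data set.

\begin{theorem}[Inheritance of asymptotic stability]\label{thm:lyap}
Assume that
\begin{itemize}
\item[(a)] the kernel is analytic, or
\item[(b)] $\calA=\{0\}$, the kernel has order $\nu$, and $\omega(\theta s^r)\le\alpha(s)/4$ for small $s$, where $\theta>0$ and $0<r<\nu$.
\end{itemize}
Then there are $\delta_0,h_0>0$ and $\beta\in\KL$, depending only on $\sk,\calA,B,\omega,\alpha$, such that the closed loop satisfies \eqref{eq:KL} whenever $\dA{x(0)}\le\delta_0$. If $h_{\calZ_0}\le h_0$, then \eqref{eq:KL} holds on the whole sublevel set $\{V<1\}$ of the initial Lyapunov function.
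\end{theorem}

For $\omega(s)=c_1s^a$ and $\alpha(s)=c_2s^{\tilde a}$, condition \eqref{eq:compat} reads $\tilde a\le a$. Theorem~\ref{thm:lyap} requires only $\tilde a<(k+1/2)a$ for Wendland kernels, and nothing for analytic kernels.

The proof uses a lemma that we will apply again in Section~\ref{sec:control}. Its parameter $a_*$ is needed only for disturbed systems and is zero otherwise.

\begin{lemma}\label{lem:phases}
Let $\rho>0$, let $\gamma_1\in\Kinf$ satisfy $\gamma_1\ge\operatorname{id}$, let $N_1:(0,\rho]\to\N$ be nonincreasing, and let $\mu$ be admissible. Then there are $\delta_0\in(0,\rho]$, $\sigma\in\Kinf$, and $\beta\in\KL$ with the following property.

Let $a_*\in[0,\delta_0]$. Consider a closed loop that never discards data and consists of phases with starting times $0=t_0<t_1<\cdots$ and \emph{levels} $a_i=\max\{\dA{x(t_i)},a_*\}$. Suppose that $a_i=0$ implies $z(t)\in\calA$ for $t\ge t_i$, and that every phase with $0<a_i\le\rho$ is well defined and satisfies:
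\begin{itemize}
\item[(P1)] $t_{i+1}-t_i\le N_1(a_i)$, $a_{i+1}\le\gamma_1(a_i)$, and $\dA{z(t)}\le\gamma_1(a_i)$ for $t_i\le t<t_{i+1}$.
\item[(P2)] Either $a_{i+1}\le\max\{a_i/2,a_*\}$, or the phase is an \emph{event}: a point $z$ is added to the current data set $\calZ$, and $p_\calZ(z)\ge\mu(s)$ for some $s$ with $\max\{\dA z,a_i/2\}\le s\le\gamma_1(a_i)$.
\end{itemize}
If $\dA{x(0)}\le\delta_0$, then all levels are at most $\rho$, and
\begin{equation}\label{eq:ISS}
\dA{z(t)}\le\max\{\beta(\dA{x(0)},t),\sigma(a_*)\}\qquad\forall\,t\in\N_0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Stability.} The pairs $(z_j,s_j)$ of the successive events form a $\mu$-informative sequence. Put $\Gamma(s)=\gamma_1(\gamma_1(2s))$. The level can increase only in an event, and the level following the $j$th event is at most $\gamma_1(2s_j)$. Hence $\gamma_1(a_i)\le\gamma_1(a_0)$ up to and including the first event, and $\gamma_1(a_i)\le\Gamma(s_j)$ after the $j$th event, up to and including the next one. In particular,
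\[
s_1\le\gamma_1(a_0)\qquad\text{and}\qquad s_{j+1}\le\Gamma(s_j).
\]
For $\veps\in(0,\rho]$, let $\delta'$ be the number that Theorem~\ref{thm:escape} provides for $\Gamma^{-1}(\veps)$, and set $\delta(\veps)=\gamma_1^{-1}(\min\{\delta',\veps\})$. If $a_0\le\delta(\veps)$, induction over the phases gives $a_i\le\gamma_1(a_i)\le\veps\le\rho$ for all $i$. So all phases are well defined, and $\dA{z(t)}\le\veps$. The same argument can be started at any phase. With $\delta_0=\delta(\rho)$, we thus find $\sigma\in\Kinf$ such that
\begin{equation}\label{eq:stab}
a_i\le\delta_0\quad\Longrightarrow\quad\dA{z(t)}\le\sigma(a_i)\quad\forall\,t\ge t_i .
\end{equation}

\emph{Attractivity.} Let $\delta\in(0,\delta_0]$ and consider the phases before the level first drops to $\max\{\delta,a_*\}$ or below. At most $J(\delta/2)$ of them are events, by Lemma~\ref{lem:count}(i). At most $1+\log_2(\rho/\delta)$ of the others occur in a row, and each phase has at most $N_1(\delta)$ steps. By \eqref{eq:stab}, we have $\dA{z(t)}\le\max\{\sigma(\delta),\sigma(a_*)\}$ after a time that depends only on $\delta$. Hence $\dA{z(t)}\le\max\{\lambda(t),\sigma(a_*)\}$ for all $t$, with a fixed continuous function $\lambda$ that decreases strictly to zero. Together with \eqref{eq:stab} for $i=0$, this yields \eqref{eq:ISS} with $\beta(a,t)=\sqrt{\sigma(a)\lambda(t)}$.
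\end{proof}

Since $\Omega$ is bounded, \eqref{eq:ISS} extends, with a larger $\beta$, to any set of initial states from which a phase of level at most $\delta_0$ is reached within $\Omega$ in uniformly bounded time.

\begin{proof}[Proof of Theorem~\ref{thm:lyap}]
By \eqref{eq:error} and \eqref{eq:pair},
\[
V(f(z))\le V(x)-\alpha(\dA z)+2\omega(Bp_\calZ(z)).
\]
Hence \eqref{eq:trigger} implies $p_\calZ(z)>\mu(\dA z)$ with $\mu(s)=\omega^{-1}(\alpha(s)/4)/B$. This margin is admissible in both cases.

Choose $\rho$ with $\omega(\rho)<1$. Let a phase of level $a\in(0,\rho]$ end as soon as \eqref{eq:trigger} occurs or $\dA{x^+}\le a/2$. At its start, $V\le\omega(a)<1$, and $V$ decreases by at least $\alpha(a/2)/2$ in each step without \eqref{eq:trigger}. So the phase has at most $1+2/\alpha(a/2)$ steps, during which $a/2<\dA z\le\alpha^{-1}(\omega(a))$. Thus (P1) and (P2) hold with $\gamma_1(a)=L(\alpha^{-1}(\omega(a))+a)$ and $s=\dA z$. If $x\in\calA_x$, then $V(x)=0$ forces $z\in\calA$, and hence $x^+\in\calA_x$. Lemma~\ref{lem:phases} gives the first claim.

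If $h_{\calZ_0}\le h_0:=\mu(\delta_0)/\Lambda$, then \eqref{eq:error} rules out \eqref{eq:trigger} while $\dA x>\delta_0$. Every trajectory starting in $\{V<1\}$ therefore reaches $\dA x\le\delta_0$ within $2/\alpha(\delta_0)$ steps, which proves the second claim.
\end{proof}

The update of the data cannot simply be omitted, even for polynomial systems.

\begin{example}[Frozen data]
Let $n=1$, $m=2$, $\Omega=[-1,1]^3$, and $f_v(x,u)=x+x\,v(x)^\top u$. Take finitely many samples of the system with $v_0(x)=(0,x)^\top$. Let $\pi(x)=c\prod_i(x-x_i)^2$, where the $x_i$ are the nonzero sampled states and $c>0$ is arbitrarily small. The systems with $v_\pm(x)=(\pm\pi(x),x-\pi(x))^\top$ produce the same data.

In all three cases, $\|v(x)\|\ge|x|/\sqrt2$. The continuous feedback $u=-|x|\,v(x)/\|v(x)\|$, extended by zero, thus gives $|x^+|\le|x|-|x|^3/\sqrt2$ for $|x|\le1/2$. With $V(x)=2|x|$, this is a Lyapunov pair for $\omega(s)=2s$ and $\alpha(s)=s^3/2$, so Theorem~\ref{thm:lyap} applies with the kernel $\sk_R$.

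However, no continuous static feedback asymptotically stabilizes all three systems. Such a feedback would have to give $x^+<x$ for all small $x>0$, because $x^+-x$ could have no zero there and could not be positive throughout. But for small $x>0$, we have $\pi(x)>x$ and $v_++v_-+2x^{-1}(\pi-x)v_0=0$. Hence every $u$ yields $x^+\ge x$ for one of the three systems.
\end{example}

\section{Stabilization of asymptotically controllable systems}\label{sec:control}

We now dispense with Lyapunov functions and prescribed decay rates. Fix a compact constraint set $\Omega_0\supset\calA$, a radius $\rho>0$ with $\Omega_0+\calB_\rho\subset\Omega$, and a set $Y\subset\R^n$ containing all $x$ with $\dA x\le\rho$. We abbreviate $\bar a=\min\{a,\rho\}$.

\begin{definition}\label{def:AC}
System \eqref{eq:sys} is \emph{asymptotically controllable} on $Y$ with \emph{overshoot} $\gamma\in\Kinf$ and nonincreasing \emph{horizon} $\bar N:(0,\rho]\to\N$ if the following holds. For all $a>0$ and $x(0)\in Y$ with $\dA{x(0)}\le a$, there is a trajectory of some length $N\in[1:\bar N(\bar a)]$ with
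\[
z(t)\in\Omega_0\ \text{ and }\ \dA{z(t)}\le\gamma(a)\quad\text{for }t<N,\qquad\dA{x(N)}\le\bar a/4 .
\]
\end{definition}

This is the usual notion. Suppose that every $x(0)\in Y$ admits an open-loop trajectory in $\Omega_0$ satisfying \eqref{eq:KL} with some $\beta_0\in\KL$. Then the definition holds for any $\gamma\ge\beta_0(\cdot,0)$, with $\bar N(a)$ the least $N\ge1$ such that $\beta_0(\sup_{x\in Y}\dA x,N)\le a/4$. The converse follows by concatenation.

\subsection{The controller and the main result}

Algorithm~\ref{alg} plans with all successor states that the error bound \eqref{eq:error} allows. It follows the plan until the measured state deviates too much, and then stores a single sample. It does not use the horizon $\bar N$.

\begin{algorithm}[htb]
\caption{Kernel EDMD control with closed-loop sampling}\label{alg}
\raggedright
\smallskip
{\it Input:} Kernel $\sk$, bounds $B$ and $\gamma$, sets $\calA$ and $\Omega_0$, radius $\rho$, data $\calZ=\calZ_0$ (possibly empty), tolerances $a_*,\tau\ge0$ (both zero except in Subsection~\ref{sub:robust}).

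\smallskip\hrule\smallskip
Repeat the following phase. Measure the state $x_0$, and set $a=\max\{\dA{x_0},a_*\}$ and $b=\bar a/4$. If $a=0$, apply a control $u$ with $(x_0,u)\in\calA$. Otherwise:

\smallskip
{\it Step 1}: {\bf Planning.} For the smallest possible $N\ge1$, find $\zeta_j=(\xi_j,v_j)\in\Omega_0$, $j\in[0:N-1]$, and $\xi_N\in\R^n$ such that $\xi_0=x_0$ and
\[
\dA{\zeta_j}\le\gamma(a),\qquad\|\xi_{j+1}-\wh f_\calZ(\zeta_j)\|\le Bp_\calZ(\zeta_j)+\tau,\qquad\dA{\xi_N}\le b.
\]

{\it Step 2}: {\bf Execution.} Apply $v_0,v_1,\dots$ and measure the states $x_1,x_2,\dots$. \emph{Abort} at the first $l\in[1:N]$ with $\|x_l-\xi_l\|>b$. If there is none, stop at $l=N$.

\smallskip
{\it Step 3}: {\bf Sampling.} If the phase was aborted, choose a maximizer of $p_\calZ$ among the points $z_j=(x_j,v_j)$, $j<l$. Add it to $\calZ$, together with its measured successor.
\smallskip
\end{algorithm}

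\begin{theorem}[Controllability implies stabilization]\label{thm:main}
Let the kernel be analytic, let \eqref{eq:standing} hold, and let \eqref{eq:sys} be asymptotically controllable on $Y$ with overshoot $\gamma$ and horizon $\bar N$. Then there are $\delta_0,h_0>0$ and $\beta\in\KL$, depending only on $\sk,\calA,B,\rho,\gamma,\bar N$, such that Algorithm~\ref{alg} is feasible at all times, keeps $z(t)$ in $\Omega$, and achieves \eqref{eq:KL}
\begin{itemize}
\item[(i)] for all $x(0)$ with $\dA{x(0)}\le\delta_0$, whatever the offline data are;
\item[(ii)] for all $x(0)\in Y$, if $h_{\calZ_0}\le h_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Define $\gamma_1\in\Kinf$ and the margin $\mu$ by
\begin{equation}\label{eq:mu}
\gamma_1(a)=2L(\gamma(a)+a),\qquad\mu(\gamma_1(a))=\frac{\bar a}{16BL^{\bar N(\bar a)}} .
\end{equation}
The margin is positive and nondecreasing, and it is admissible since the kernel is analytic.

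Consider a phase with $x_0\in Y$ and $a>0$. By \eqref{eq:error}, the true trajectory from Definition~\ref{def:AC} is feasible in Step~1. Hence a plan exists, and $N\le\bar N(\bar a)$. Put $e_j=\|x_j-\xi_j\|$. For $j<l$, we have $\|z_j-\zeta_j\|=e_j\le b$. Thus $z_j\in\Omega$ and $\dA{z_j}\le\gamma(a)+a$. Moreover, $\dA{x_l}\le L(\gamma(a)+a)$. This proves (P1) with $N_1=\bar N$.

If the phase is not aborted, then $\dA{x_N}\le2b=\bar a/2$. Otherwise, we use \eqref{eq:error} and the Lipschitz continuity of $f$ and $p_\calZ$ to obtain
\begin{equation}\label{eq:rec}
\begin{aligned}
e_{j+1}&\le\|f(z_j)-f(\zeta_j)\|+\|f(\zeta_j)-\wh f_\calZ(\zeta_j)\|+\|\wh f_\calZ(\zeta_j)-\xi_{j+1}\|\\
&\le B\Lambda e_j+2Bp_\calZ(\zeta_j)\le Le_j+2Bp_\calZ(z_j)
\end{aligned}
\end{equation}
for $j<l$. Let $z$ be the point stored in Step~3. As $e_0=0$ and $L\ge2$, we get $b<e_l\le2BL^Np_\calZ(z)$. Therefore $p_\calZ(z)>2\mu(s)$ with $s=\gamma_1(a)$, which proves (P2). If $a=0$, the closed loop stays in $\calA$. Now (i) follows from Lemma~\ref{lem:phases}.

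For (ii), put $h_0=\mu(\gamma_1(\delta_0))/\Lambda$. Then $p_\calZ\le\mu(\gamma_1(\delta_0))$ on $\Omega$, so no phase of level $a>\delta_0$ is aborted. Each such phase takes at most $\bar N(\delta_0)$ steps and ends with $\dA x\le\min\{a,\rho\}/2$. A level of at most $\delta_0$ is thus reached in uniformly bounded time.
\end{proof}

The theorem yields a characterization that does not refer to kernels.

\begin{corollary}\label{cor:iff}
Let $\mathscr F$ be a family of maps $f:\Omega\to\R^n$ with $f(\calA)\subset\calA_x$ that are holomorphic and uniformly bounded on a common complex neighborhood of $\Omega$. The following statements are equivalent.
\begin{itemize}
\item[(i)] There are $\rho>0$ and $\beta\in\KL$ such that, for all $f\in\mathscr F$ and $\dA{x(0)}\le\rho$, some open-loop control, which may depend on $f$, achieves \eqref{eq:KL}.
\item[(ii)] There are $\delta_0>0$, $\beta\in\KL$, and one controller without offline data that achieves \eqref{eq:KL} for all $f\in\mathscr F$ and $\dA{x(0)}\le\delta_0$.
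\end{itemize}
\end{corollary}

\begin{proof}
Clearly, (ii) implies (i). Given (i), let $\Omega_0\subset\operatorname{int}\Omega$ be a compact neighborhood of $\calA$. Reduce $\rho$ until the open-loop trajectories lie in $\Omega_0$ and $\Omega_0+\calB_\rho\subset\Omega$. Then apply Theorem~\ref{thm:main}(i) with a kernel $\sk_R$ from Example~\ref{ex:analytic}.
\end{proof}

For one large class, the remaining prior knowledge can be removed as well. Let $\calA=\{0\}$, and let $f$ be defined near the origin with $f(0)=0$. We call $f$ \emph{locally null-controllable} if there is $N\in\N$ such that, for every $\veps>0$, all sufficiently small states can be steered to zero in $N$ steps with $\|z(t)\|\le\veps$. The linearization need not be stabilizable, as $x^+=2x+u^3$ shows.

\begin{corollary}[A universal controller]
There is a controller, which depends only on $n$ and $m$ and uses no offline data, that locally asymptotically stabilizes the origin for every locally null-controllable real-analytic system. The neighborhood and the function $\beta$ may depend on the system.
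\end{corollary}

\begin{proof}
For $i\in\N$, consider the setting
\[
\Omega^i=[-1/i,1/i]^{n+m},\quad\Omega_0=\calB_{1/(2i)},\quad\rho_i=(2i)^{-i},\quad Y=\calB_{\rho_i},
\]
with $\gamma(a)=a^{1/i}$, $\bar N\equiv i$, $B=1$, and the kernel $\sk_2$ of Example~\ref{ex:analytic} on $\Omega^i$. Let $\delta_i$ be the radius from Theorem~\ref{thm:main}(i), reduced so that $\delta_i\searrow0$. The controller runs Algorithm~\ref{alg} in the setting with the largest $i$ such that $\|x(0)\|\le\delta_i$. If $x(0)=0$ or there is no such $i$, it applies $u=0$.

We show that each system $f$ in question satisfies the assumptions of all settings with large $i$. Since $f(0)=0$, the maps $f(\cdot/i)$ tend to zero uniformly on compact subsets of $\mathbb C^{n+m}$. So \eqref{eq:standing} holds with $B=1$ for large $i$. Next, restrict $f$ to a small compact box. For small $a$, let $\veps(a)$ be the infimum of all $\veps$ such that every state in $\calB_a$ can be steered to zero in $N$ steps within $\calB_\veps$. This function is definable in the real field with restricted analytic functions, and it tends to zero as $a\searrow0$. Such a function has a Puiseux expansion at zero~\cite{vdD}, so $\veps(a)=O(a^{1/r})$ for some $r$. Hence Definition~\ref{def:AC} holds in all settings with large $i$.

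Thus, for some $i_0$, trajectories with index $i\ge i_0$ stay in $\Omega^i$ and converge to zero, uniformly for each $i$. Since $i\to\infty$ as $x(0)\to0$, the origin is stable. Since every ball $\calB_\veps$ contains all but finitely many $\Omega^i$, the convergence is uniform on $\calB_{\delta_{i_0}}$. As in Lemma~\ref{lem:phases}, this gives \eqref{eq:KL}.
\end{proof}

\subsection{Kernels of finite smoothness}

Let $\calA=\{0\}$. We call \eqref{eq:sys} \emph{controllable of order} $r\ge1$ if Definition~\ref{def:AC} holds with a constant horizon and $\gamma(a)=Ma^{1/r}$ for some $M>0$.

\begin{theorem}\label{thm:finite}
Let the kernel have order $\nu$, let \eqref{eq:standing} hold, and let \eqref{eq:sys} be controllable of order $r<\nu$. Then the conclusions of Theorem~\ref{thm:main} hold with $\beta(a,t)=Ca^ce^{-ct}$ for some $c,C>0$. Moreover, as $\veps\searrow0$, only $O(\log\log(1/\veps))$ closed-loop samples are stored before a phase first starts in $\calB_\veps$.
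\end{theorem}

\begin{proof}
In \eqref{eq:mu}, we now have $\gamma_1(a)\le Ca^{1/r}$ on $(0,\rho]$, and hence $\mu(s)\ge\theta s^r$ for small $s$. The margin is admissible, so the proof of Theorem~\ref{thm:main} applies. For the quantitative claims, it suffices to consider $\|x(0)\|\le\delta_0$. Near zero, both $\gamma_1$ and $\Gamma$ are bounded by positive powers. By the last assertion of Theorem~\ref{thm:escape}, we may therefore take $\sigma(a)=Ca^c$ in \eqref{eq:stab}.

Consider the phases before the level first drops to $\veps$ or below. An event of level $a$ has scale $s=\gamma_1(a)>\veps$, and $a\ge cs^r$. In the notation of Lemma~\ref{lem:count}, at most $J(s_*)$ events have scale at least $s_*$. The other scales lie in the intervals $[s_*^{q^{l+1}},s_*^{q^l}]$ with $l\ge0$ and $q^l\le C\log(1/\veps)$. Each of these contains fewer than $J_*$ events, which proves the bound on the samples.

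The run of halving phases immediately before an event of level $a$ has length at most $\log_2(\rho/a)$. This is bounded for scales above $s_*$, and it is $O(q^l)$ for an event in the $l$th interval. The final run has length $O(\log(1/\veps))$. Summing the geometric series, we see that level $\veps$ is reached within $O(\log(1/\veps))$ steps. By \eqref{eq:stab}, $\|z(t)\|\le Ce^{-ct}$. Taking the geometric mean with $\|z(t)\|\le C\|x(0)\|^c$ completes the proof.
\end{proof}

\begin{example}[Nonholonomic systems]
Let $f$ be the exact zero-order-hold discretization, with a fixed time step, of $\dot x=\sum_iu_ig_i(x)$. Suppose that the $g_i$ are smooth and that their brackets of length at most $r$ span $\R^n$ at the origin. By the construction in the ball-box theorem \cite[Chapter~2]{Montgomery}, every small $x$ is joined to the origin by a fixed number of flows of the fields $\pm g_i$, each of duration $O(\|x\|^{1/r})$. Each flow can be realized in one step, so $f$ is controllable of order $r$ near the origin. Theorem~\ref{thm:finite} applies with any Wendland kernel $\sk_{n+m,k}$ with $k\ge r$. The controller needs to know neither the vector fields nor that the system is driftless.
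\end{example}

\subsection{Robustness}\label{sub:robust}

Exact convergence relies on exact data. Small disturbances lead to practical stability if the tolerances of Algorithm~\ref{alg} are used.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main} or~\ref{thm:finite}, let $\calZ_0$ be empty or have an invertible kernel matrix. There are $\beta\in\KL$ and $\sigma\in\Kinf$ such that, for each $a_*\in(0,\delta_0]$, there exist $\tau,\eta>0$ with the following property. If $x(t+1)=f(z(t))+w(t)$ with $\|w(t)\|\le\eta$, and the offline values of $f$ have errors of at most $\eta$, then Algorithm~\ref{alg} achieves \eqref{eq:ISS} in both cases {\rm(i)} and {\rm(ii)} of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Put $\mu_*=\mu(\gamma_1(a_*))$ and $\tau=B\mu_*/2$. Call a data set \emph{regular} if it arises from $\calZ_0$ by successively adding points at which the current power function is at least $\mu_*$. Regular sets have bounded cardinality, as in Lemma~\ref{lem:count}(i). By \eqref{eq:det}, the determinants of their kernel matrices are bounded away from zero, so the inverses are uniformly bounded. Hence data errors of size $\eta$ change the surrogate by at most $C\eta$, uniformly on $\Omega$. Choose $\eta\le\min\{a_*,\tau,\tau/C\}$.

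Consider a phase with a regular data set. The undisturbed trajectory from Definition~\ref{def:AC} is still feasible in Step~1. Property (P1) persists because $L(\gamma(a)+a)+\eta\le\gamma_1(a)$. The right-hand side of \eqref{eq:rec} increases by at most $2\tau+\eta\le2B\mu_*$. In an aborted phase, we thus have $p_\calZ(z)+\mu_*>2\mu(\gamma_1(a))$, and so $p_\calZ(z)>\mu(\gamma_1(a))\ge\mu_*$. Hence (P2) holds and the new data set is regular. The proof now concludes as for Theorem~\ref{thm:main}.
\end{proof}

\section{Limits of data-driven stabilization}\label{sec:limits}

We finally show that the smoothness assumptions are needed by any controller, kernel-based or not. By \emph{Lyapunov stability} we mean that, for every $\veps>0$, all closed-loop trajectories with sufficiently small $x(0)$ exist for all times and satisfy $\|x(t)\|\le\veps$.

\begin{theorem}\label{thm:lower}
Let $n=2$, $m=1$, $\Omega=[-1,1]^3$, and $\calA=\{0\}$. There are families $(f_\vartheta)$ of control-affine systems, indexed by a probability space, with the following properties. All states in a common neighborhood of the origin can be steered to zero in two steps with a common overshoot bound, but every controller fails to achieve Lyapunov stability for almost every $\vartheta$. Either of the following can be arranged.
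\begin{itemize}
\item[(i)] For given $k\ge1$ and $r>k+1/2$, the family is bounded in the native space of the control-affine Wendland kernel of smoothness degree $k$. Its members are controllable of order $r$ and have Lyapunov pairs with $\omega(s)=Cs$ and $\alpha(s)=cs^r$, all with constants independent of $\vartheta$.
\item[(ii)] The family is bounded in $C^l(\Omega)$ for every $l\in\N$.
\end{itemize}
\end{theorem}

\begin{proof}
The systems have an unstable mode that can be corrected only through narrow bumps at unknown positions. Searching for a bump excites this mode.

\emph{Construction.} Let $\psi(s)=s^r$ in case (i). In case (ii), let $\psi(s)=\exp(-\log^2s)$ and $\psi(0)=0$. Both functions increase on $[0,1]$. Put
\[
d_j=\psi(2^{-j}),\qquad w_j=2^{-j-2}j^{-4},
\]
and choose $j_0\ge2$ such that $d_j\le w_j/2$ for all $j\ge j_0$. For these $j$, divide the \emph{layer} $(2^{-j-1},2^{-j}]$ into $j^4$ half-open \emph{slots} of length $2w_j$. Select one slot in each layer, uniformly and independently, and denote its center by $\vartheta_j$. Fix $\chi\in C_c^\infty((-1,1)^2)$ with $\chi(y,\pm1/2)=\pm3$ for $|y|\le1/2$. Define $f_\vartheta(x,u)=(F(x),u)^\top$, where $x=(x_1,x_2)$ and
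\[
F(x)=2x_1+\psi(\|x\|)+\sum_{j\ge j_0}d_{j-1}\,\chi\Big(\frac{x_1}{w_j},\frac{x_2-\vartheta_j}{w_j}\Big).
\]
The $j$th summand vanishes unless $x_2$ lies in the selected slot of layer $j$.

\emph{Regularity.} For $\nu>0$, scaling shows that the $j$th summand has $H^{\nu+1}(\R^2)$-norm at most $Cd_{j-1}w_j^{-\nu}$. In case (i), these norms are summable for $\nu=k+1/2<r$. The same scaling on dyadic annuli shows that $\|x\|^r$ is locally in $H^{\nu+1}$. Since $\nu+1=k+3/2$, the family is bounded in the space of Example~\ref{ex:wend}. In case (ii), the norms are summable for every $\nu$, and $\psi(\|x\|)$ is smooth. In both cases, $F(0)=0$ and $F$ is Lipschitz on $[-1,1]^2$, uniformly in $\vartheta$.

\emph{Controllability.} Let $d_{j+1}<|y|\le d_j$ with $j\ge j_0$. For $v$ in layer $j$, we have $|2y+\psi(\|(y,v)\|)|\le3d_{j-1}$. Therefore
\[
F(y,\vartheta_j-w_j/2)\le0\le F(y,\vartheta_j+w_j/2),
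\]
and there is $v(y)$ in the selected slot with $F(y,v(y))=0$. It satisfies $|v(y)|\le2^{-j}\le2\psi^{-1}(|y|)$. Put $v(0)=0$. The feedback $\kappa(x)=v(F(x))$ steers every small state to zero in two steps, with $\|z(t)\|\le C\|x\|+2\psi^{-1}(C\|x\|)$. In case (i), this is controllability of order $r$.

To obtain the Lyapunov pair in case (i), let $V_0(x)=\|x\|^r+(3^r+1)|F(x)|$. For small $x$ and $u=\kappa(x)$, we have $F(x^+)=0$ and $\|x^+\|\le3|F(x)|^{1/r}$. Thus
\[
V_0(x)-V_0(x^+)\ge\|x\|^r+|F(x)|\ge3^{-r}\|z\|^r .
\]
Take $V=\min\{1,CV_0\}$ with $C$ large, extended by $1$ outside $[-1,1]^2$.

\emph{Instability.} Fix a controller. We say that an evaluation of $f_\vartheta$ at $(x,u)$, offline or in closed loop, \emph{probes} the slot containing $x_2$, if there is one. It is a \emph{hit} if this slot is selected. The value obtained depends on $\vartheta$ only through whether it is a hit, so all events below are measurable.

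Fix the initial state and all $\vartheta_i$ with $i\ne j$. Up to the first hit in layer $j$, the probes of this layer follow a list that does not depend on $\vartheta_j$. Consequently,
\begin{equation}\label{eq:hit}
\mathbb P(\text{one of the first $K$ probes of layer $j$ is a hit})\le Kj^{-4}.
\end{equation}

Let $E_K$ be the event that the controller uses at most $K$ offline evaluations. For $J\ge j_0$ and $\delta>0$, let $S_{J,\delta}$ be the event that the trajectory from $x(0)=(\delta,0)$ remains in $\calB_{2^{-J}}$ forever. On $S_{J,\delta}$, the closed loop probes only layers $j\ge J$, and before its first hit we have
\[
x_1(t+1)=2x_1(t)+\psi(\|x(t)\|)>0 .
\]
Since $x_1$ at least doubles, a first hit must occur, say in layer $j$ at time $t^*$. Let $t_0\le t^*$ be the time of the first closed-loop probe of this layer. If $t_0<t^*$, then $x_1(t_0+1)\ge d_{j+1}$, and so $1\ge x_1(t^*)\ge2^{t^*-t_0-1}d_{j+1}$. In any case,
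\[
t^*-t_0+1\le2+\log_2(1/d_{j+1})\le Cj^2 .
\]
Now \eqref{eq:hit} gives, for every $\delta>0$,
\[
\mathbb P(E_K\cap S_{J,\delta})\le\sum_{j\ge J}(K+Cj^2)j^{-4}.
\]
Lyapunov stability implies $\vartheta\in\liminf_{i\to\infty}S_{J,1/i}$ for every $J$. By Fatou's lemma, the stabilized parameters in $E_K$ lie in a set whose probability is bounded by the sum above, which tends to zero as $J\to\infty$. Taking the union over $K$ proves the theorem.
\end{proof}

Part (ii) shows that Corollary~\ref{cor:iff} fails for bounded families of $C^\infty$ systems. Part (i) shows that the bound $r<k+1/2$ in Theorems~\ref{thm:lyap} and~\ref{thm:finite} cannot be raised. For integer $r$, the smoothness degree $k\ge r$ is thus sufficient and, in general, necessary.

\section{Conclusions and outlook}\label{sec:concl}

For bounded families of analytic discrete-time systems with exact state measurements, uniform asymptotic controllability is equivalent to local asymptotic stabilization by one controller with a common bound. Kernel EDMD achieves this if it is allowed to sample along the closed loop. No compatibility condition is needed, and the fill distance matters only for the size of the domain of attraction. For Wendland kernels, the compatibility condition is replaced by the inequality $r<k+1/2$, which is sharp up to the case of equality.

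Several questions remain. The planning problem is nonconvex, and we make no claim about its computational cost. The proof of Theorem~\ref{thm:escape} in the analytic case is by compactness, so it gives no explicit values for $\delta_0$, $h_0$, $\beta$, or the tolerable disturbance. We do not know whether the overshoot bound can be dropped from the prior knowledge in Theorem~\ref{thm:main}, nor what happens at $r=k+1/2$.

\end{document}
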